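# On the Principle of Fermat-Lagrange for Smooth-Convex and Lipschitz-Convex Problems of Infinite Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brinkhuis's principle of Fermat-Lagrange, like the theorem of Ioffe and Tikhomirov which it generalizes, assumes that the smooth variations span a subspace of finite codimension. We remove this assumption for smooth-convex problems whose convex part is closed or, more generally, admits countable mixtures of controls. For such problems a local minimum has a multiplier unless the linearized constraints generate a proper dense cone. No uniformity with respect to the control is required. A converse theorem shows that this qualification cannot be weakened, and that plain convexity does not suffice in infinite codimension. The principle is derived from a nonsmooth one, valid for Lipschitz-convex problems in arbitrary Banach spaces under a Baire category condition. The latter also extends Ioffe's theorem on semi-Fredholm problems.

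**Key Words.** Principle of Lagrange, smooth-convex problems, perturbation function, infinite codimension, convex series, Baire category, approximate subdifferential.

## 1 Introduction

Many extremal problems are smooth in a state variable $x$ and convex in a control variable $u$. Ioffe and Tikhomirov showed that this structure leads to a Lagrange principle, consisting of stationarity in $x$ and a minimum condition in $u$ ([I-T], [T]). Brinkhuis [B1, Theorem 2.2] gave the principle a geometrical form, in which an arbitrary perturbation function replaces the constraints; see also [B2]. Later work relaxed the smoothness (Páles [P], Ioffe [I2], [I3]) or the convexity (Avakov, Magaril-Il'yaev and Tikhomirov [A-M-T]). In this theory the control set needs no linear structure, and the estimates in $x$ may depend on $u$ in any way. However, all versions of this generality known to us assume that the variations of $x$ alone fill the space of constraints up to finitely many dimensions. For an equality constraint this already fails when the state is finite dimensional and the constraint is not.

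There are multiplier rules in which the control may supply infinitely many dimensions. Those of Robinson [R] and Zowe and Kurcyusz [Z-K] require differentiability in all variables jointly. Those of Li and Yong [L-Y], Krastanov and Ribarska [K-R], and Liu, Lü, Zhang and Zhang [L-L-Z-Z] assume a sufficiently large set of variations on which the approximation is uniform. The present paper treats infinite codimension without assuming such uniformity.

We sketch the results. To a point $(\hat x,\hat u)$ Brinkhuis attaches a subspace $S$ of smooth variations and a convex set $C$ of control variations. A multiplier is a nonzero functional which is nonnegative on $S+C$. We keep his other hypotheses, but allow finite codimension of $S$ to be replaced by a countable form of convexity, which holds whenever the convex sets involved are closed. Then the following holds.

* At a local minimum the cone generated by $S+C$ is not the whole space. A multiplier exists unless the projection of this cone on the space of perturbations is proper and dense (Theorem 2.2). In particular, Brinkhuis's regularity condition suffices.
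* For problems with equality constraints and closed $C$, there is no further nontrivial restriction on the first order data of a local minimum. If only plain convexity is assumed and $S$ has infinite codimension, there is no nontrivial restriction at all (Theorem 2.4).
* Differentiability can be replaced by a Lipschitz condition, with constants and neighbourhoods depending on the control, under a qualification in terms of Baire category (Theorem 2.7). Corollary 2.8 is an analytical version, which extends the theorem of Ioffe in [I3, Section 8.3].

We always assume exact convexity, so the approximately convex problems of [A-M-T] are not covered.

Several ingredients are borrowed. Convex series go back to Lifshits [L] and Jameson [J]. The use of Ekeland's principle [E] to find multipliers is classical [C]. Our argument that a weak* limit of multipliers is nonzero follows [L-Y], and Bachir and Blot [B-B] used Baire's theorem to adapt that argument to nonuniform bounds. Dense cones as an obstruction to multipliers appear in Kurcyusz [K]. Here Baire's theorem is applied first, to select an infinite family of controls with a common Lipschitz constant. Ekeland's principle is then applied on the space of countable mixtures of that family.

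## 2 Statement of the results

Let $X$ and $Y$ be real Banach spaces, $U$ a set, and $F:X\times U\times Y\to\mathbb R\cup\{\infty\}$ a perturbation function. We fix a point $(\hat x,\hat u)$, normalized by $F(\hat x,\hat u,0)=0$, and a neighbourhood $V$ of $\hat x$. The point is a *local minimum* if $F(x,u,0)\ge0$ for all $u\in U$ and all $x$ near $\hat x$.

Put $W=Y\times\mathbb R$, $e=(0,1)\in W$ and $\hat m=(\hat x,0)\in X\times W$. Let $\sigma:X\times W\to W$ and $\pi:W\to Y$ be the projections. Products carry the sum norm, $B$ denotes a closed unit ball, and $d_M$ is the distance to a set $M$.

Let $\Gamma_u$ and $E_u$ be the graph and the epigraph of $F(\cdot,u,\cdot)$ in $X\times W$. For $U'\subseteq U$ put
$$C(x,U')=\{w\in W\mid (x,w)\in E_u\text{ for some }u\in U'\},$$
and write $C(x)=C(x,U)$ and $C=C(\hat x)$. The tangent space $T$ consists of the vectors $v$ with $d_{\Gamma_{\hat u}}(\hat m+\lambda v)=o(|\lambda|)$ as $\lambda\to0$. We put $S=\sigma(T)$.

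Following [B1], a nonzero $\alpha=(\eta,\eta_0)\in W^*$ is a *multiplier* if $\alpha(S)=0$ and $\alpha(C)\subseteq\mathbb R_+$. Since $e\in C$, this implies $\eta_0\ge0$. The *regularity condition* says that $0$ is an interior point of $\pi(S+C)$. We also need the cone
$$K=\mathbb R_+\,\pi(S+C).$$

We call $U'\subseteq U$ *mixable* if
$$\sum_{j=1}^\infty t_jw_j\in C(x)$$
for every $x\in V$, every bounded sequence $(w_j)$ in $C(x,U')$, and all $t_j\geq0$ with sum $1$. The empty set is mixable. If the sets $C(x)$ are convex, a finite union of mixable sets is mixable, as one sees by splitting the series.

**Assumptions 2.1.** There are a Banach space $Z$ and a map $g:V\times U\times W\to Z$ such that:

(i) For each $u$, the zero set of $g(\cdot,u,\cdot)$ is $\Gamma_u\cap(V\times W)$.

(ii) Whenever $g(\hat x,u,w)=0$, the map $g(\cdot,u,\cdot)$ is strictly differentiable at $(\hat x,w)$, and its partial derivative with respect to $w$ is surjective there.

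(iii) $C(x)$ is convex for all $x\in V$.

(iv) Either (a) $\dim W/S<\infty$, or (b) $U$ is a countable union of mixable sets.

The hypotheses of [B1, Theorem 2.2] imply these, with alternative (a).

**Theorem 2.2.** *Principle of Fermat-Lagrange in arbitrary codimension. Let $(\hat x,\hat u)$ be a local minimum and let (2.1) hold.*

1. *One has $\mathbb R_+(S+C)\ne W$.*
2. *Suppose that $K$ is not a proper dense subset of $Y$. Then a multiplier exists. All multipliers have $\eta_0>0$ if and only if the regularity condition holds.*

*The qualification in part 2 is satisfied under (iv)(a), and also under the regularity condition.*

**Remark 2.3.** Conditions (iii) and (iv)(b) hold if every $C(x)$ is closed and convex, for then $U$ itself is mixable. They also hold if $U$ is a closed convex subset of a Banach space and each $F(x,\cdot,\cdot)$ is convex and lower semicontinuous. In that case the bounded subsets of $U$ are mixable, although $C(x)$ need not be closed.

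A *standard problem* is to minimize $f(x,u)$ subject to $h(x,u)=0$. We write $H=(h,f):X\times U\to W$ and normalize $H(\hat x,\hat u)=0$. We put $F(x,u,y)=f(x,u)$ if $h(x,u)=y$, and $F(x,u,y)=\infty$ otherwise. Then $C(x)=H(x,U)+\mathbb R_+e$. If each $H(\cdot,u)$ is strictly differentiable at $\hat x$, then (i) and (ii) hold with $g=w-H(x,u)$, and $S$ is the range of $H'_x(\hat x,\hat u)$.

Theorem 2.2 thus contains the Ioffe-Tikhomirov principle. It also contains the multiplier rule of [R] and [Z-K] for strictly differentiable data. Indeed, constraints $x\in P_1$ and $h_1(x)\in P_2$, with $P_1,P_2$ closed and convex, correspond to $U=P_1\times P_2$ and $h=(x-u_1,\,h_1(x)-u_2)$. The regularity condition is then Robinson's.

Next we describe which first order data occur at local minima. Let $\mathcal A:X\to W$ be a continuous linear map. Let $C_0\subseteq W$ be a closed convex set with
$$C_0+\mathbb R_+e=C_0,\qquad C_0\cap\mathbb Re=\mathbb R_+e .$$
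The set $C$ trivially satisfies these two identities at any local minimum. A *realization* of $(\mathcal A,C_0)$ is a standard problem with a local minimum at $(\hat x,\hat u)$, in which all $H(\cdot,u)$ are strictly differentiable at $\hat x$, all $C(x)$ are convex, $H'_x(\hat x,\hat u)=\mathcal A$ and $C=C_0$.

**Theorem 2.4.** *Converse of the principle. Let $\mathcal A$ and $C_0$ be as above.*

1. *A realization satisfying (2.1)(iv)(b) exists if and only if $\mathbb R_+(\mathcal AX+C_0)\neq W$.*
2. *A realization exists if and only if $\mathbb R_+(\mathcal AX+C_0)\neq W$ or $\mathcal AX$ has infinite codimension.*

*If $X$ is a Hilbert space, the realizations can be chosen of class $C^\infty$ in $x$.*

**Remark 2.5.** Let $A:X\to Y$ be continuous and linear, and let $D\subseteq Y$ be a closed convex set containing $0$. Suppose that $\mathbb R_+(AX+D)$ is dense. Apply Theorem 2.4 to $\mathcal A(x,s)=(Ax,s)$ on $X\times\mathbb R$ and to $C_0=D\times\mathbb R_+$. Any realization has $\pi(S)=AX$, $\pi(C)=D$ and $S+C=(AX+D)\times\mathbb R$, so it has no multiplier.

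If $\mathbb R_+(AX+D)\neq Y$, there is a realization satisfying all of (2.1). So the qualification in Theorem 2.2 cannot be weakened for any such pair $(A,D)$. If $AX$ has infinite codimension, there is a realization even when $D=Y$. So (2.1)(iv) cannot be omitted, even under the regularity condition.

We turn to nonsmooth problems. Let $\varphi$ be Lipschitz near a point $a$ of a Banach space. We write $\xi\in\partial\varphi(a)$ for a continuous linear functional $\xi$ with the following property. For each finite dimensional subspace $L$ and each $\varepsilon>0$ there is a point $b$ with $|b-a|<\varepsilon$ such that
$$\varphi(b+v)\ge\varphi(b)+\xi(v)-\varepsilon|v|\quad\text{for all sufficiently small }v\in L. \tag{1}$$
This is Ioffe's approximate subdifferential [I1]. It is contained in Clarke's, and equals $\{\varphi'(a)\}$ if $\varphi$ is strictly differentiable at $a$. Our proofs use only the definition.

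**Assumptions 2.6.** There are a closed set $M\subseteq E_{\hat u}$ containing $\hat m$, with projection $M_X$ on $X$, and a nonempty bounded set $\Theta\subseteq X\times W$ such that:

(i) $C(x)$ is convex for all $x\in V$.

(ii) Whenever $(\hat x,c)\in E_u$, there are a closed set $G\subseteq E_u$ containing $(\hat x,c)$ and a number $\ell\ge1$ with the following property. If $(x,w)\in G$, $x'\in M_X$ and
$$\max\{|x-\hat x|,\ |x'-\hat x|,\ |w-c|\}\le1/\ell,$$
then there is $w'$ with $(x',w')\in G$ and $|w'-w|\le\ell|x'-x|$.

(iii) There is a compact set $Q\subseteq X\times W$ such that for each $\varepsilon>0$ there is $\delta>0$ with
$$m+tv\in M+tQ+t\varepsilon B\quad\text{for all } m\in M\cap(\hat m+\delta B),\ v\in\Theta,\ 0<t\le\delta.$$

(iv) There are mixable sets $U_1,U_2,\dots$, possibly empty, and a countable union $R\subseteq W$ of compact sets such that
$$\mathbb R_+\sigma(\Theta)+\operatorname{cone}C\Big(\hat x,\bigcup_nU_n\Big)+R$$
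is of the second category in $W$. Here $\operatorname{cone}$ denotes the set of finite nonnegative combinations, including $0$.

We call $G$ in (ii) a *branch through $c$*, with control $u$ and constant $\ell$. Any larger number is also a constant for $G$. For $Q=\{0\}$, condition (iii) says that $\Theta$ is a uniform tangent set in the sense of [K-R]. The compact term is modelled on the semi-Fredholm maps of [I3]. The choice $\Theta=\{0\}$ is always allowed in (iii).

**Theorem 2.7.** *Principle of Fermat-Lagrange for Lipschitz-convex problems (geometrical formulation). Let $(\hat x,\hat u)$ be a local minimum and let (2.6) hold. Then there is a nonzero $\alpha\in W^*$ with*
$$(0,-\alpha)\in\partial d_M(\hat m)\qquad\text{and}\qquad\alpha(C)\subseteq\mathbb R_+ .$$

For the analytical formulation, add to a standard problem the constraint $x\in P$, where $P$ is closed and contains $\hat x$. Accordingly put $F=\infty$ for $x\notin P$. Let $X_0$ be a linear subspace with $P+X_0=P$. If $P=X$, one can take $X_0=X$.

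**Corollary 2.8.** *Let $(\hat x,\hat u)$ be a local minimum of this problem, and assume:*

1. *Each $H(\cdot,u)$ is Lipschitz near $\hat x$. The constant and the neighbourhood may depend on $u$.*
2. *There are a continuous linear map $A:X\to Y$ and a compact set $Q_0\subseteq Y$ such that, for each $\varepsilon>0$ and all $x,x'$ sufficiently near $\hat x$,*
$$h(x',\hat u)-h(x,\hat u)\in A(x'-x)+|x'-x|(Q_0+\varepsilon B).$$
3. *$H(x,U)+\mathbb R_+e$ is convex for all $x\in P\cap V$.*
4. *Either $AX_0$ has finite codimension, or $U$ is a countable union of mixable sets and $AX_0+\mathbb R_+h(\hat x,U)+Y_0=Y$ for some finite dimensional subspace $Y_0$.*

*Then there are a nonzero $(\eta,\eta_0)\in Y^*\times\mathbb R_+$ and $\mu>0$ such that $\mathcal L=\eta_0f+\eta\circ h$ satisfies:*

*(i) Stationarity condition: $0\in\partial\big(\mathcal L(\cdot,\hat u)+\mu d_P\big)(\hat x)$.*

*(ii) Minimum principle: $\mathcal L(\hat x,u)\ge\mathcal L(\hat x,\hat u)$ for all $u\in U$.*

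The theorem in [I3, Section 8.3], stated there for separable spaces, belongs to the first alternative in assumption 4.

**Remark 2.9.** In assumption 1, continuity would not suffice for the controls $u\ne\hat u$. Let $X=\mathbb R$ and $U=Y=L^2(\mathbb R)$, and choose a smooth compactly supported $\chi\in Y$ of norm one. Put $v(x)=\chi(\cdot-1/x)$ for $x\ne0$ and $v(0)=0$, and let
$$f(x,u)=x,\qquad h(x,u)=u+\big(x^4-\langle u,v(x)\rangle\big)v(x).$$
Each $h(\cdot,u)$ is continuous, because $v(x)\to0$ weakly as $x\to0$. The map $h(\cdot,0)$ is $C^1$, with derivative zero at $0$, and $h(0,U)=Y$.

For $x\ne0$, the set $h(x,U)$ is the closed hyperplane $\{y\mid\langle y,v(x)\rangle=x^4\}$. Hence $(0,0)$ is the only feasible point, and assumptions 2–4 hold there. But the minimum principle forces $\eta=0$, and stationarity then forces $\eta_0=0$.

## 3 Proof of the results

We first prove Theorem 2.7 and deduce Theorem 2.2 from it. We use Ekeland's principle [E] in the following form. Let $\psi\ge0$ be continuous on a complete metric space, let $\theta>0$, and let $\psi(\hat z)\le\theta^2$. Then there is a point $z$ with $d(z,\hat z)\le\theta$ and $\psi(z')\ge\psi(z)-\theta\,d(z',z)$ for all $z'$. We also need the theorem of Lyusternik and Graves.

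**Theorem 3.1** ([A-T-F, Section 2.3]). *Let $g$ map a neighbourhood of $a\in X\times W$ into a Banach space. Suppose that $g(a)=0$, that $g$ is strictly differentiable at $a$, and that $g'_w(a)$ is surjective. Then there is $k>0$ such that for all $(x,w)$ near $a$ there is $w'$ with $g(x,w')=0$ and $|w'-w|\le k|g(x,w)|$. The tangent space at $a$ to the zero set of $g$ is $\operatorname{Ker}g'(a)$.*

Two properties of $\partial$ are immediate from (1). The elements of $\partial d_M$ have norm at most $1$. Also, if a net $a_i$ converges to $a$ and functionals $\xi_i\in\partial\varphi(a_i)$ converge weak* to $\xi$, then $\xi\in\partial\varphi(a)$. The next lemma is a case of the sum rule in [I1]; we include the proof.

**Lemma 3.2.** *Let $\varphi$ and $p$ be Lipschitz functions on a Banach space, with $p$ convex. If $\varphi+p$ has a local minimum at $a$, then $-\zeta\in\partial\varphi(a)$ for some subgradient $\zeta$ of $p$ at $a$.*

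**Proof.** Let $a=0$. Give a finite dimensional subspace $L$ a Euclidean norm $\|\cdot\|$. Take a closed ball in $L$, centred at $0$, on which $\varphi+p$ is minimal at $0$. Let $(b_j,b_j')$ minimize
$$\varphi(b)+p(b')+j\|b-b'\|^2+\|b\|^2$$
over pairs from this ball. Comparison with $(0,0)$ shows first that $b_j-b'_j\to0$, and then that $\|b_j\|^2\le p(b_j)-p(b_j')\to0$. So both points are interior for large $j$.

By minimality in $b'$, the functional $\zeta_j=2j\langle b_j-b_j',\cdot\rangle$ is a subgradient of $p|_L$ at $b_j'$. By the Hahn-Banach theorem it extends to a subgradient of $p$ at $b_j'$. Minimality in $b$ gives, for small $v\in L$,
$$\varphi(b_j+v)\ge\varphi(b_j)-\zeta_j(v)-2\langle b_j,v\rangle-(j+1)\|v\|^2 .$$

Thus for each pair $(L,\varepsilon)$ there are points $b,b'$ of norm less than $\varepsilon$ and a subgradient $\zeta$ of $p$ at $b'$ such that (1) holds with $\xi=-\zeta$. These subgradients form a bounded net as $L$ increases and $\varepsilon\downarrow0$. Any weak* cluster point has the required properties. □

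**Lemma 3.3.** *Assume (2.6)(iii), and let $\delta$ correspond to $\varepsilon$ there. If $m\in M$, $|m-\hat m|<\delta$ and $\xi\in\partial d_M(m)$, then*
$$\sup_\Theta\xi\le\max_Q\xi+\varepsilon .$$

**Proof.** Fix $v\in\Theta$ and a small $\gamma>0$. Let $q_1,\dots,q_r$ be a $\gamma$-net in $Q$. Choose $b$ as in (1), with tolerance $\gamma$ and with $L$ spanned by $v$ and the $q_j$.

For small $t>0$ take $m_t\in M$ with $|m_t-b|\le d_M(b)+t^2$. Then $|m_t-m|\le2\gamma+t^2$, so (2.6)(iii) applies at $m_t$. It gives an index $j$ with $d_M(m_t+t(v-q_j))\le t(\varepsilon+\gamma)$. Hence
$$t\,\xi(v-q_j)-t\gamma|v-q_j|\le d_M(b+t(v-q_j))-d_M(b)\le t^2+t(\varepsilon+\gamma).$$
Divide by $t$ and bound $\xi(q_j)$ by $\max_Q\xi$. Then let $t\downarrow0$, and finally $\gamma\downarrow0$. □

**Proof of Theorem 2.7.** We may assume that the mixable sets $U_n$ increase, and that $R$ is the union of increasing compact sets $R_n$. Let $D_n$ be the set of all $c\in W$ with $|c|\le n$ through which there is a branch with constant $n$ and control in $U_n$. Put
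$$N_n=[0,n]\,\sigma(\Theta)+n\operatorname{conv}(D_n\cup\{0\})+R_n .$$
The proof has three steps.

**Step 1.** *For some $n$ the closure of $N_n$ contains a ball $w^\circ+\kappa B$ with $\kappa>0$.*

**Proof of step 1.** By (2.6)(ii), the sets $D_n$ increase to $C(\hat x,\bigcup U_n)$. So the union of the $N_n$ is the set in (2.6)(iv), and they cannot all be nowhere dense. □

We fix this $n$.

**Step 2.** *Let $\Delta\subseteq C$ be finite and nonempty, let $D=D_n\cup\Delta$, and let $0<\varepsilon\le1$. There are $m\in M$, $\alpha\in W^*$ and $\xi\in\partial d_M(m)$ with*
$$|m-\hat m|\le\varepsilon,\qquad|\alpha|=1,\qquad\inf_D\alpha\ge-\varepsilon,\qquad|2\xi+\alpha\circ\sigma|\le\varepsilon. \tag{2}$$

**Proof of step 2.** Choose a branch $G_c$ through each $c\in D$. For $c\in D_n$ choose it with constant $n$ and control in $U_n$. Since $\Delta$ is finite, some $\ell\ge1$ is a constant for all these branches. Increase $\ell$ so that $\hat x+\ell^{-1}B\subseteq V$ and so that $F(x,u,0)\ge0$ for all $x$ in this ball and all $u$.

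Let $\ell_1^+(D)$ be the set of summable nonnegative families $t=(t_c)_{c\in D}$, with $|t|=\sum t_c$. Let $\Omega$ consist of the triples $z=(m,(w_c)_{c\in D},t)$ such that
$$m=(x,w)\in M,\quad|m-\hat m|\le1/\ell,\quad(x,w_c)\in G_c,\quad|w_c-c|\le1/\ell,\quad t\in\ell_1^+(D).$$
Because $M$ and the branches are closed, $\Omega$ is complete for the metric
$$d(z,z')=|m-m'|+\sup_c|w_c-w_c'|+\sum_c|t_c-t'_c| .$$
Since $D$ is bounded, the map
$$\Lambda(z)=\sigma(m)+\sum_ct_cw_c$$
is continuous on $\Omega$. It vanishes at $\hat z=(\hat m,(c)_{c\in D},0)$.

We have $\Lambda(z)/(1+|t|)\in C(x)$. Indeed, the terms with $c\in D_n$ have countably many nonzero weights. If their total weight is positive, their normalized sum lies in $C(x)$, because $U_n$ is mixable. The finitely many remaining terms are added by convexity. Local minimality therefore implies that $\Lambda$ takes no value $-\theta^2e$ with $\theta>0$.

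Put $\theta=\varepsilon/(3\ell)$ and apply Ekeland's principle to $\psi=|\Lambda+\theta^2e|$. We obtain a point $z=(m,(w_c),t)$ with $d(z,\hat z)\le\theta$. The vector $\rho=\Lambda(z)+\theta^2e$ is nonzero.

Let $m'=(x',w')\in M$ satisfy $|m'-m|\le\theta/\ell$, and let $s\in\ell_1^+(D)$. Then $|m'-\hat m|\le2\theta\le1/\ell$. By the branch property there are $w_c'$ with
$$(x',w_c')\in G_c,\qquad|w_c'-w_c|\le\ell|m'-m|\le\theta .$$
Consequently $|w'_c-c|\le2\theta$, and $z'=(m',(w_c'),t+s)$ lies in $\Omega$. Using $|t|\le\theta$ we get
$$\Big|\Lambda(z')-\Lambda(z)-\sigma(m'-m)-\sum s_cc\Big|\le\ell\theta|m'-m|+2\theta|s| .$$
Also $d(z',z)\le2\ell|m'-m|+|s|$. Ekeland's inequality now gives
$$\Big|\rho+\sigma(m'-m)+\sum s_cc\Big|+\varepsilon|s|+\varepsilon|m'-m|\ge|\rho| . \tag{3}$$

Define a function on $W$ by
$$p(w)=\inf_{s\in\ell_1^+(D)}\Big(\Big|\rho+w+\sum s_cc\Big|+\varepsilon|s|\Big).$$
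It is convex and $1$-Lipschitz. Taking $m'=m$ in (3) shows that $p(0)=|\rho|$. Again by (3), the convex $2$-Lipschitz function
$$\tilde p(m')=p(\sigma(m'-m))+\varepsilon|m'-m|$$
has a local minimum on $M$ at $m$. Comparing points near $m$ with almost nearest points of $M$, we see that $\tilde p+2d_M$ has an unconstrained local minimum at $m$.

By Lemma 3.2 there is $\xi\in\partial d_M(m)$ such that $-2\xi$ is a subgradient of $\tilde p$ at $m$. The sum and chain rules for continuous convex functions give a subgradient $\alpha$ of $p$ at $0$ with $|2\xi+\alpha\circ\sigma|\le\varepsilon$.

We have $|\alpha|\le1$ and
$$\alpha(-\rho)\le p(-\rho)-p(0)=-|\rho| ,$$
so $|\alpha|=1$. Finally let $c\in D$. Taking for $s$ the unit mass at $c$ gives $p(-c)\le|\rho|+\varepsilon$. Hence $\alpha(-c)\le\varepsilon$. This proves (2). □

**Step 3.** *The functionals of step 2 have a nonzero weak\* cluster point, which yields the conclusion.*

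**Proof of step 3.** Direct the pairs $i=(\Delta,\varepsilon)$ by increasing $\Delta$ and decreasing $\varepsilon$. Let $m_i,\alpha_i,\xi_i$ satisfy (2). After passing to a subnet, $\alpha_i$ converges weak* to some $\alpha$. Then $\alpha(C)\subseteq\mathbb R_+$, and $\xi_i$ converges weak* to $(0,-\alpha/2)$. Since $m_i\to\hat m$, this limit lies in $\partial d_M(\hat m)$. It remains to show that $\alpha\ne0$.

Suppose $\alpha=0$. The bounded nets $\alpha_i$ and $\xi_i$ then tend to zero uniformly on compact sets, in particular on $R_n$ and on $Q$ respectively. Lemma 3.3 gives $\limsup_i\sup_\Theta\xi_i\le0$. By (2) and the boundedness of $\Theta$, the lower limits of $\inf_{\sigma(\Theta)}\alpha_i$ and of $\inf_{D_n}\alpha_i$ are nonnegative. Hence
$$\liminf_i\ \inf_{N_n}\alpha_i\ge0 .$$
But step 1 and $|\alpha_i|=1$ give $\inf_{N_n}\alpha_i\le\alpha_i(w^\circ)-\kappa$, which tends to $-\kappa$. This is a contradiction. So $\alpha/2$ has the required properties. □

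**Proof of Theorem 2.2.** Write $g_u=g(\cdot,u,\cdot)$. By Theorem 3.1, $T=\operatorname{Ker}g_{\hat u}'(\hat m)$, which is a closed subspace. In particular $K$ is a convex cone.

**Step 1.** *A multiplier exists if (iv)(a) holds, and also if (iv)(b) holds and $K=Y$.*

**Proof of step 1.** We verify (2.6). A map which is strictly differentiable at a point is Lipschitz near it. So the intersection $M$ of $\Gamma_{\hat u}$ with a small closed ball about $\hat m$ is closed.

Let $(\hat x,c)\in E_u$. Write $c=c_0+se$ with $(\hat x,c_0)\in\Gamma_u$ and $s\ge0$. Let $G_0$ be the intersection of $\Gamma_u$ with a small closed ball about $(\hat x,c_0)$ on which $g_u$ is $k'$-Lipschitz. For $(x,w)\in G_0$ and $x'$ near $\hat x$ we have $|g_u(x',w)|\le k'|x'-x|$. If $(x,w)$ and $(x',w)$ are close enough to the centre, Theorem 3.1 gives $(x',w')\in G_0$ with $|w'-w|\le kk'|x'-x|$. So $G_0+(0,se)$ is a branch through $c$ for large $\ell$. This proves (2.6)(ii).

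Take $\Theta=T\cap B$ and $Q=\{0\}$. By strict differentiability, $|g_{\hat u}(m+tv)|/t$ tends to $0$, uniformly in $v\in\Theta$, as $t\downarrow0$ and $m\to\hat m$ in $M$. Together with Theorem 3.1 this gives (2.6)(iii).

Under (iv)(a), take $U_n=\emptyset$ and let $R$ be a complement of $S$. Under (iv)(b) with $K=Y$, take mixable sets $U_n$ covering $U$, and $R=\mathbb Re$. In both cases the set in (2.6)(iv) is all of $W$.

Theorem 2.7 gives a nonzero $\alpha$ with $\alpha(C)\subseteq\mathbb R_+$. By Lemma 3.3 with $m=\hat m$, the functional $(0,-\alpha)$ is nonpositive on $T\cap B$. Thus $\alpha(S)=0$. □

**Step 2.** *The regularity condition holds if (iv)(a) holds and $K$ is dense, and also if (iv)(b) holds and $K=Y$.*

**Proof of step 2.** In the first case $\pi(S)$ is an operator range of finite codimension, so it is closed. The image of $\pi(S+C)$ in the finite dimensional space $Y/\pi(S)$ is convex, contains $0$ and generates a dense cone. It is therefore a neighbourhood of $0$. So is its preimage, which is $\pi(S+C)$.

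In the second case we use the usual open mapping argument. Cover $U$ by increasing mixable sets $U_n$ and put
$$K_n=\pi\Big(\sigma(T\cap nB)+\operatorname{conv}\big(\{0\}\cup(C(\hat x,U_n)\cap nB)\big)\Big).$$
These convex sets increase and contain $0$, and $Y=\bigcup nK_n$. By Baire's theorem the closure of some $nK_n$ has an interior point $y_0$. After increasing $n$ we also have $-y_0\in nK_n$. Hence the closure of $K_n$ contains a ball $\kappa B$ with $\kappa>0$.

By successive approximation, each $y$ with $|y|\le\kappa/2$ can be written as $\sum_{j\ge1}2^{-j}y_j$ with $y_j\in K_n$. Write $y_j=\pi(\sigma(v_j)+c_j)$ according to the definition of $K_n$. Then $\sum2^{-j}v_j\in T$, since $T$ is closed. Also $\sum2^{-j}c_j\in C$, since $U_n$ is mixable and $C$ is convex and contains $0$. Thus $y\in\pi(S+C)$. □

**Step 3.** *Conclusion.*

The multipliers with $\eta_0=0$ correspond exactly to the nonzero $\eta\in Y^*$ which are nonnegative on $K$. By the Hahn-Banach theorem, these exist if and only if $K$ is not dense.

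If $K$ is not dense, there is therefore a multiplier with $\eta_0=0$, and the regularity condition fails. If $K=Y$, a multiplier exists by step 1, all multipliers have $\eta_0>0$, and the regularity condition holds by step 2. This proves part 2. The regularity condition implies $K=Y$, so the last assertion of the theorem follows from step 2.

If $\mathbb R_+(S+C)=W$, then $K=Y$, so a multiplier exists. It would be nonzero and nonnegative on all of $W$, which is impossible. This proves part 1. □

**Proof of Theorem 2.4.** In both parts necessity follows from part 1 of Theorem 2.2. For sufficiency take $\hat x=0$. The function $|x|^2$ is strictly differentiable at $0$ with derivative zero, and it is smooth if $X$ is a Hilbert space.

Suppose first that there is a vector $w^\circ\notin\mathbb R_+(\mathcal AX+C_0)$. Take $U=C_0$, $\hat u=0$ and
$$H(x,u)=\mathcal Ax+u-|x|^2w^\circ .$$
Every $C(x)$ is a translate of $C_0$, so it is closed and convex, and $C=C_0$. Suppose that $-\varepsilon e\in C(x)$ with $\varepsilon>0$. Then $|x|^2w^\circ\in\mathcal AX+C_0$, so $x=0$. But $-\varepsilon e\notin C_0$. Hence $(0,0)$ is a minimum, and we have a realization satisfying (iv)(b).

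Now suppose that $\mathcal AX$ has infinite codimension. Then so has $W_1=\mathcal AX+\mathbb Re$, and some discontinuous linear functional vanishes on $W_1$. Indeed, if $W_1$ is closed, lift one from $W/W_1$. Otherwise, take a functional which vanishes on $W_1$ but not on its closure. The kernel $W_2$ of this functional is dense. Choose $w^\circ\notin W_2$.

Let $U$ be the convex set of $C^\infty$ curves $u:[0,\infty)\to W$ with $u(0)\in C_0$ and $u(s)\in W_2$ for $s>0$. Put $\hat u=0$ and
$$H(x,u)=\mathcal Ax+u(|x|^2)-|x|^2w^\circ .$$
Each $H(\cdot,u)$ is strictly differentiable at $0$ with derivative $\mathcal A$. Since $H$ is affine in $u$, the sets $C(x)$ are convex.

To see that $C=C_0$, let $c\in C_0$ and choose $c_j\in W_2$ with $|c_j-c|\le2^{-j^2}$ for $j\ge0$. Let $\beta$ be a smooth real function which equals $0$ near $1$ and equals $1$ near $2$. Put $u(0)=c$, put $u(s)=c_0$ for $s\ge1$, and put
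$$u(s)=c_{j+1}+\beta(2^{j+1}s)(c_j-c_{j+1})\quad\text{for }2^{-j-1}\le s\le2^{-j}.$$
On this interval the derivative of order $r\ge1$ is $O(2^{rj-j^2})$, which tends to $0$ as $j\to\infty$. So $u\in U$, and $c\in C$.

For $x\neq0$ the set $C(x)$ lies in $W_2-|x|^2w^\circ$, which does not meet $\mathbb Re$. Together with $C\cap\mathbb Re=\mathbb R_+e$, this shows that $(0,\hat u)$ is a minimum. □

**Proof of Corollary 2.8.** Let $H_0=H(\cdot,\hat u)$ be $k$-Lipschitz on a closed ball $V_0$ about $\hat x$. Put $\mathcal A=(A,0)$ and $Q_1=Q_0\times[-k,k]$. For each $\varepsilon>0$ and for $x,x+a$ sufficiently near $\hat x$ we have
$$H_0(x+a)-H_0(x)\in\mathcal Aa+|a|(Q_1+\varepsilon B). \tag{4}$$

Let $M$ be the graph of $H_0$ over $P\cap V_0$. Put
$$\Theta=\{(a,\mathcal Aa)\mid a\in X_0\cap B\},\qquad Q=\{0\}\times[-1,0]\,Q_1 .$$
Then (4) gives (2.6)(iii). The graphs of the maps $H(\cdot,u)+se$, with $s\ge0$, over the intersections of $P$ with small closed balls about $\hat x$ are branches. This gives (2.6)(ii). Assumption 4 gives (2.6)(iv) with $R=Y_0\times\mathbb R$. In its first alternative we take for $Y_0$ a complement of $AX_0$, and $U_n=\emptyset$.

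Let $\alpha=(\eta,\eta_0)$ be given by Theorem 2.7. Then $|\alpha|\le1$. The inclusion $\alpha(C)\subseteq\mathbb R_+$ gives $\eta_0\geq0$ and the minimum principle. We show that $0\in\partial\varphi(\hat x)$, where
$$\varphi=\alpha\circ H_0+(1+k)d_P .$$
This is a scalarization argument of the kind used in [I1].

Fix a finite dimensional subspace $L_0\subseteq X$ and $0<\varepsilon<1$. Choose $0<\gamma\le\varepsilon$ so small that (4) holds in $\hat x+4\gamma B$ and that
$$d_M(x',H_0(x'))\le(1+k)d_P(x')$$
for all $x'$ in this ball. Let $q_1,\dots,q_r$ be an $\varepsilon$-net in $Q_1$, and put
$$L=L_0\times(\mathcal AL_0+\operatorname{span}\{q_1,\dots,q_r\}).$$
By (1) there are $b$ with $|b-\hat m|<\gamma$ and $\delta>0$ such that
$$d_M(b+v)\ge d_M(b)-\alpha(\sigma(v))-\varepsilon|v|\quad\text{for } v\in L,\ |v|\le\delta .$$

Put $k_1=1+|A|+\max_{q\in Q_1}|q|$, $\delta_1=\min\{\gamma,\delta/k_1\}$ and $\theta=\varepsilon\delta_1/2$. Choose $m=(x,H_0(x))\in M$ with $|m-b|\le d_M(b)+\theta$. Then $|x-\hat x|\le3\gamma$.

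Let $a\in L_0$ with $|a|\le\delta_1$. By (4) there is a vector $v=(a,\mathcal Aa+|a|q_j)\in L$ with
$$|v|\le k_1|a|,\qquad|H_0(x+a)-H_0(x)-\sigma(v)|\le2\varepsilon|a| .$$
Therefore
$$-\alpha(\sigma(v))-\varepsilon|v|-\theta\le d_M(m+v)\le2\varepsilon|a|+(1+k)d_P(x+a).$$
Since $d_P(x)=0$, it follows that
$$\varphi(x+a)\ge\varphi(x)-(k_1+4)\varepsilon|a|-\theta .$$

So the function $a\mapsto\varphi(x+a)+(k_1+5)\varepsilon|a|$ is larger on the boundary of the compact ball $L_0\cap\delta_1B$ than at its centre. It attains its minimum at an interior point $a_0$. The point $x_0=x+a_0$ satisfies $|x_0-\hat x|\le4\varepsilon$ and
$$\varphi(x_0+a)\ge\varphi(x_0)-(k_1+5)\varepsilon|a|$$
for small $a\in L_0$. As $k_1$ does not depend on $L_0$ or $\varepsilon$, we conclude that $0\in\partial\varphi(\hat x)$. □

## References

[A-M-T] E.R. Avakov, G.G. Magaril-Il'yaev and V.M. Tikhomirov, *Lagrange's principle in extremum problems with constraints*, Russian Math. Surveys 68 (2013), 401–433.

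[A-T-F] V.M. Alekseev, V.M. Tikhomirov and S.V. Fomin, *Optimal Control*, New York, 1987.

[B-B] M. Bachir and J. Blot, *A useful lemma for Lagrange multiplier rules in infinite dimension*, arXiv:1507.01919.

[B1] J. Brinkhuis, *On the Principle of Fermat-Lagrange for Mixed Smooth-Convex Extremal Problems*, Tinbergen Institute Discussion Paper 98-019/1, 1998.

[B2] J. Brinkhuis, *On the Fermat-Lagrange principle for mixed smooth convex extremal problems*, Sb. Math. 192 (2001), 641–649.

[C] F.H. Clarke, *Optimization and Nonsmooth Analysis*, New York, 1983.

[E] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), 324–353.

[I1] A.D. Ioffe, *Approximate subdifferentials and applications II, III*, Mathematika 33 (1986), 111–128, and 36 (1989), 1–38.

[I2] A.D. Ioffe, *On necessary conditions for a minimum*, J. Math. Sci. 217 (2016), 751–772.

[I3] A.D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920.

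[I-T] A.D. Ioffe and V.M. Tikhomirov, *Theory of Extremal Problems*, Amsterdam, 1979.

[J] G.J.O. Jameson, *Convex series*, Proc. Cambridge Philos. Soc. 72 (1972), 37–47.

[K] S. Kurcyusz, *On the existence and nonexistence of Lagrange multipliers in Banach spaces*, J. Optim. Theory Appl. 20 (1976), 81–110.

[K-R] M.I. Krastanov and N.K. Ribarska, *Nonseparation of sets and optimality conditions*, SIAM J. Control Optim. 55 (2017), 1598–1618.

[L] E.A. Lifshits, *Ideally convex sets*, Funct. Anal. Appl. 4 (1970), 330–331.

[L-L-Z-Z] X. Liu, Q. Lü, H. Zhang and X. Zhang, *Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems*, arXiv:2102.00652.

[L-Y] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Boston, 1995.

[P] Zs. Páles, *On abstract control problems with non-smooth data*, in: Recent Advances in Optimization, Berlin, 2006.

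[R] S.M. Robinson, *Stability theory for systems of inequalities, Part II: differentiable nonlinear systems*, SIAM J. Numer. Anal. 13 (1976), 497–513.

[T] V.M. Tikhomirov, *Fundamental Principles of the Theory of Extremal Problems*, New York, 1986.

[Z-K] J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim. 5 (1979), 49–62.
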